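# The limits of adaptive outcome annotation for treatment effects with many covariate cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is gained by choosing which outcomes to observe when estimating an average treatment effect. Treatment and outcomes are binary, the covariate has $d\ge2$ categories, and propensities lie in $[\epsilon,1-\epsilon]$ with $0<\epsilon\le1/4$. The analyst sees treatment and covariate for $N$ independent records and may request $n\le N$ outcomes sequentially. Put $L=\log(e+\min\{n,d\})$ and $x=d/(N\epsilon L)$. The minimax squared-error risk over all such procedures is

$$\asymp\ \min\Big\{1,\ \frac1n+\frac1{N\epsilon}+x^2\Big\},$$

with numerical comparison constants. In order of risk, $n$ chosen labels are therefore worth $\min\{N,n/\epsilon\}$ random labels and no more. If $n,d\to\infty$, $\epsilon L\to0$, and the term $1/(N\epsilon)$ is negligible, the risk is asymptotic to $1/n+\Phi(x)^2$ for an explicit function $\Phi$. In part of this regime, designs with inclusion probabilities $O(n/(N\epsilon))$, such as truncated inverse-propensity allocation, lose at least a factor that can be arbitrarily close to four.

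## 1 Introduction

This paper proves a lower bound for treatment-effect estimation that holds for every method of selecting the outcomes to be observed, and gives a procedure that attains it.

The starting point is the source paper [S]. It studies $N$ treatment–covariate records, of which $n$, fixed in advance, also carry outcomes. Its Theorem 1 states that the minimax risk of this passive experiment satisfies

$$R_{\rm pas}(n,N,d,\epsilon)\asymp\min\Big\{1,\ \frac1{n\epsilon}+\Big[\frac{d}{N\epsilon\log(e+n\epsilon)}\Big]^2\Big\},\tag{1}$$

uniformly over $1\le n\le N$, $d\ge2$ and $0<\epsilon\le1/4$. Its Section 7.1 leaves adaptive allocation open.

The logarithm in (1) is limited by the number of labels, however large the pool. One could suspect that random labeling is the cause. The logarithmic gain comes from cells with unusual counts, and random labels seldom land there. An annotator who has seen the whole pool can go to those cells directly, and might hope to recover the factor $\log(N\epsilon)$ of a fully labeled pool from very few labels.

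Theorem 1 rules this out. Choosing labels replaces $n\epsilon$ by $\min\{n,N\epsilon\}$ in (1), and no sequential strategy does better. Theorem 2 finds the leading constant when overlap vanishes faster than $1/L$ and the term $1/(N\epsilon)$ is negligible. Within that regime, the constant has two consequences. The number of labels needed for a fixed accuracy can be exponential in $d/(N\epsilon)$, with an explicit exponent (Corollary 2). Allocation by truncated inverse propensities can also be strictly suboptimal (Theorem 3).

The main step is a prior under which one label is nearly uninformative at *every* count pattern that the annotator can select. We build it from an interpolation formula. The residues give the informative cells, and the contour remainder gives decoy cells that conceal them.

Section 2 reviews earlier work. Sections 3–6 give the experiment, the theorems, the procedure and the consequences for annotation budgets. Section 7 lists limitations, and the appendices contain the proofs.

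## 2 Related work

The closest result is (1). For fully labeled data at fixed overlap, Zeng et al. (2024) proved the lower bound of order $1/N+d^2/(N\log N)^2$. A matching estimator is reported by Tan and Syrgkanis (2026). The fixed-overlap case of (1) is due to CausalSmith (2026). In all these experiments, labels are placed independently of the data.

Selecting records for expensive measurement goes back to Neyman (1938). Zrnic and Candès (2024) and Nwankwo et al. (2025) choose labeling probabilities to reduce an asymptotic variance. The causal analysis in the latter requires consistent nuisance estimates, whereas most cells here may have no rare-arm record. Sudijono et al. (2026, Theorem 5.1) show that the best randomized experiment on $n$ units from an infinite population has minimax risk $(1+\sqrt n)^{-2}$. The term $1/n$ in Theorem 2 agrees with that value to first order.

Several ingredients are borrowed. Approximation and moment matching for large alphabets were developed by Jiao et al. (2015) and Wu and Yang (2016, 2019), and applied to off-policy evaluation by Ma et al. (2022). Our two kernels are entire-function analogues of the polynomials in [S] and in Wu and Yang (2019). The affine family of arm masses is taken from [S], with a precursor in Zeng et al. (2024). Complex analysis of Poisson mixtures appears in Polyanskiy and Wu (2019). The interpolation series is of a classical type (Boas, 1954), and sampling in proportion to size is due to Hansen and Hurwitz (1943). Adding a common component to two hypotheses is also a familiar device. Here that component is read off the contour integral, which makes the resulting bound hold pointwise in the counts.

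## 3 Experiment, target, and annotation procedures

Throughout, $1\le n\le N$, $d\ge2$ and $0<\epsilon\le1/4$. Write $n\wedge d=\min\{n,d\}$ and $\operatorname{sinc}t=(\sin t)/t$. For a law $P$ of $(X,A,Y)$ on $\{1,\dots,d\}\times\{0,1\}^2$, put

$$p_j=P(X=j),\qquad s_{aj}=P(X=j,A=a),\qquad \mu_{aj}=E[Y\mid X=j,A=a].$$

Cells with $p_j=0$ are omitted from all sums.

**Definition 1 (Model and target).** The class $\mathcal M_{d,\epsilon}$ contains the laws with $s_{aj}\ge\epsilon p_j$ for all $a,j$. The target is $\tau(P)=\sum_jp_j(\mu_{1j}-\mu_{0j})$.

Under consistency and conditional exchangeability, $\tau$ is the average treatment effect. Define

$$Z=(2A-1)(2Y-1),\qquad \nu_{aj}=E[Z\mid X=j,A=a],\qquad w_{aj}=p_j/s_{aj}.$$

Then $|\nu_{aj}|\le1$, $w_{aj}\le1/\epsilon$, and

$$\tau=\tfrac12\sum_{a,j}s_{aj}w_{aj}\nu_{aj}.\tag{2}$$

**Definition 2 (Procedures and risk).** The pool consists of $N$ independent records with law $P$. A procedure sees all pairs $(X_i,A_i)$ and an independent random seed. It requests at most $n$ outcomes $Y_i$, each request depending on everything seen so far, and returns an estimate $T$. The minimax risk is

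$$R(n,N,d,\epsilon)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal M_{d,\epsilon}}E_P(T-\tau(P))^2.$$

A procedure is *one-batch* if its requests do not depend on outcomes.

**Definition 3 (Capped procedures).** A procedure is *$B$-capped* if, for every realization of the pool, each record is requested with probability at most $Bn/(N\epsilon)$. Write $R_B$ for the minimax risk over these procedures.

For example, take any propensity estimates truncated to $[\epsilon,1-\epsilon]$, and draw each request with probability proportional to the inverse estimated propensity of the record's arm. This procedure is 1-capped, even if the estimates are updated between requests.

## 4 Minimax precision with chosen labels

Set

$$L=\log(e+n\wedge d),\qquad x=\frac{d}{N\epsilon L}.$$

**Theorem 1 (Uniform risk under adaptive annotation).** There are numerical constants $0<c\le C<\infty$ such that, for all allowed $n,N,d,\epsilon$,

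$$c\min\Big\{1,\frac1n+\frac1{N\epsilon}+x^2\Big\}\le R(n,N,d,\epsilon)\le C\min\Big\{1,\frac1n+\frac1{N\epsilon}+x^2\Big\}.$$

The upper bound is attained by a one-batch procedure that does not use $\epsilon$.

To state the leading constant, define

$$\Phi(x)=\max_{z>0}\ \tfrac12\min\{1,xz^2/4\}\operatorname{sech}z.$$

Let $z_*\approx2.065$ solve $z\tanh z=2$, and put $c_*=z_*^2\operatorname{sech}(z_*)/8\approx0.133$. The function $z^2\operatorname{sech}z$ increases up to $z_*$ and then decreases, so

$$\Phi(x)=\begin{cases}c_*x,&x\le4/z_*^2,\\[2pt] \tfrac12\operatorname{sech}(2/\sqrt x),&x\ge4/z_*^2.\end{cases}$$

**Theorem 2 (Exact risk under weak overlap).** Consider a sequence of experiments with

$$n\wedge d\to\infty,\qquad \epsilon L\to0,\qquad \frac1{N\epsilon}=o\Big(\frac1n+\Phi(x)^2\Big).$$

Then

$$R(n,N,d,\epsilon)=(1+o(1))\Big(\frac1n+\Phi(x)^2\Big),$$

and one-batch procedures attain this value.

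The third condition holds whenever $n=o(N\epsilon)$.

**Theorem 3 (Cost of capped allocation).** Fix $B\ge1$ and $0<\gamma<1/2$. Suppose that $d\ge n\to\infty$, $\epsilon\log n\to0$, and $x=n^{-\gamma+o(1)}$. Then

$$\liminf\frac{R_B(n,N,d,\epsilon)}{R(n,N,d,\epsilon)}\ge\frac1{(1-\gamma)^2}.$$

In this regime the difficult cells have total probability $n^{-\gamma+o(1)}$. A capped procedure labels at most $n^{1-\gamma+o(1)}$ of their rare-arm records on average, and the logarithm of that number governs its error.

## 5 An attaining procedure

The procedure estimates the weights in (2) from cell counts. It then requests outcomes in proportion to the absolute values of the estimated weights. These can be negative, and can be much larger than $1/\epsilon$ in sparse cells.

**Algorithm 1 (Annotation by corrected weights).** The tuning parameter is $\delta\in(0,1/4]$.

1. Put $\sigma^2=4(1-\delta)^2L$, $M=(1-3\delta)N$ and $N_c=\lceil\delta N\rceil$. Call the first $N_c$ records *candidates*.

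2. From the remaining records take two consecutive blocks, with independent lengths $\operatorname{Poi}(\delta N)$ and $\operatorname{Poi}(M)$. Output zero if they do not fit. Let $J_j$ count cell $j$ in the first block, and let $K_{aj}$ count arm $a$ of cell $j$ in the second.

3. Choose one of the entire functions
$$\text{(U)}\quad c_j(\lambda)=\operatorname{sinc}^2\frac{\sigma\sqrt\lambda}2,\qquad\qquad \text{(E)}\quad c_j(\lambda)=\frac{\cos\big(\sigma(\lambda-\hat\lambda_j)^{1/2}\big)}{\cosh\big(\sigma\hat\lambda_j^{1/2}\big)},$$
where $\hat\lambda_j=(1-\delta)M\epsilon J_j/(\delta N)$.

4. Define $g_j$ and the weights by
$$e^{(1-\delta)\lambda}c_j(\lambda)=\sum_{k\ge0}g_j(k)\frac{\lambda^k}{k!},\qquad \hat w_{aj}=1+K_{1-a,j}\,\frac{1-g_j(K_{aj}+1)}{K_{aj}+1}.$$
For a candidate $i$ write $\hat w_i=\hat w_{A_iX_i}$. Put $W=(2N_c)^{-1}\sum_{i\le N_c}|\hat w_i|$, and output zero if $W=0$.

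5. Draw candidates $I_1,\dots,I_n$ independently, with probabilities proportional to $|\hat w_i|$, and request their outcomes. Output
$$T=\frac Wn\sum_{r=1}^n\operatorname{sign}(\hat w_{I_r})Z_{I_r},$$
clipped to $[-1,1]$.

Kernel (U) gives the uniform order, and kernel (E) gives the exact constant.

**Proposition 1 (Risk guarantee).** For either kernel and every $P\in\mathcal M_{d,\epsilon}$,

$$E(T-\tau)^2\le b(P)^2+\frac{1+\delta}n+C_\delta\Big(\frac1{N\epsilon}+x^2L^2e^{-\delta L}\Big),$$

where $C_\delta$ depends only on $\delta$ and

$$b(P)=\frac12\sum_jp_j\max_aE|c_j(Ms_{aj})|.$$

## 6 The value of choosing labels

**Corollary 1 (Equivalent passive budget).** Let $n'=\min\{N,\lceil n/\epsilon\rceil\}$. Then $R(n,N,d,\epsilon)\asymp R_{\rm pas}(n',N,d,\epsilon)$, with numerical constants.

Adaptive annotation thus saves a factor $1/\epsilon$ in labels. The next result shows that the remaining requirement can still be very large.

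**Corollary 2 (Exponential label complexity).** Put $\kappa=d/(N\epsilon)$, and suppose that $\kappa\to\infty$, $\kappa=o(\log d)$ and $d/N\to0$. Fix $0<r<1/2$, and let $n_*$ be the least budget with $R\le r^2$. Then

$$\frac{\log n_*}{\kappa}\to\begin{cases}c_*/r,&r\le\frac12\operatorname{sech}z_*,\\[2pt] \frac14\operatorname{arcosh}^2\frac1{2r},&r\ge\frac12\operatorname{sech}z_*.\end{cases}$$

### 6.1 Three examples

1. **From inconsistency to the parametric rate.** Take $d=2$, $\epsilon=1/n$ and $N=n^2$. The passive risk has constant order, while $R\asymp1/n$.

2. **A larger logarithm.** Take $d=n$, $\epsilon=(\log n)/n$ and $N=\lceil n/\epsilon\rceil$. The passive risk has order $(\log\log n)^{-2}$, while $R\sim c_*^2(\log n)^{-2}$.

3. **Matching full annotation.** Take $\epsilon=1/d$, $N=d^2$ and $n=\lceil d^\gamma\rceil$ with $0<\gamma\le1$. Then $R\sim c_*^2(\gamma\log d)^{-2}$, which is asymptotically $\gamma^{-2}$ times the risk with every outcome observed. To first order, $d$ chosen outcomes are as good as all $d^2$, and no smaller power of $d$ suffices.

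## 7 Discussion and limitations

The dependence of the logarithm on the label budget persists under every annotation strategy. Outcome noise is not its cause, since the treated outcomes in our lower bound are constant within each sparse cell. Feedback from earlier labels improves neither the order in Theorem 1 nor the constant in Theorem 2.

### 7.1 Limitations and future work

We do not determine the leading constant at fixed overlap, or when $1/(N\epsilon)$ contributes to first order. Theorem 3 is a lower bound and does not identify the best capped procedure. The limits involve $L\to\infty$ and may be approached slowly. All guarantees are worst-case, so feedback may still help at particular laws.

# Appendices

## A Estimator risk bounds

In this appendix, constants depend only on $\delta$. Put

$$\Gamma=\exp\Big(\frac{\sigma^2}{8(1-\delta)}\Big),\qquad\text{so that}\qquad \Gamma^2=e^{(1-\delta)L}.$$

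Extend the pool by further independent records, so that both blocks always fit. The counts $J_j\sim\operatorname{Poi}(\delta Np_j)$ and $K_{aj}\sim\operatorname{Poi}(Ms_{aj})$ are then mutually independent and independent of the candidates.

**Lemma 1 (Coefficient bound).** For both kernels and all values of $J_j$, we have $g_j(0)=1$ and $|g_j(k)|\le C\Gamma e^{-\delta k/2}$.

*Proof.*

1. Both kernels satisfy $c_j(0)=1$ and, for complex $\lambda$,
$$|c_j(\lambda)|\le2\exp\big(\sigma|\operatorname{Im}\sqrt\lambda|\big).$$
For (U), use $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}$. For (E), the identity $2(\operatorname{Im}\sqrt\lambda)^2=|\lambda|-\operatorname{Re}\lambda$ gives
$$|\operatorname{Im}(\lambda-\hat\lambda_j)^{1/2}|\le|\operatorname{Im}\sqrt\lambda|+\hat\lambda_j^{1/2}.$$
Now use $|\cos t|\le e^{|\operatorname{Im}t|}$ and $\cosh t\ge e^t/2$.

2. Let $k\ge1$ and $|\lambda|=k/(1-\delta)$. With $t=|\operatorname{Im}\sqrt\lambda|$,
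$$|e^{(1-\delta)\lambda}c_j(\lambda)|\le2\exp\{k-2(1-\delta)t^2+\sigma t\}\le2e^k\Gamma.$$
Cauchy's estimate and $k!\le e\sqrt k\,(k/e)^k$ give $|g_j(k)|\le2e\sqrt k\,(1-\delta)^k\Gamma$. This implies the claim. ∎

**Lemma 2 (Weight moments).** For each arm and cell,

$$s_{aj}|E\hat w_{aj}-w_{aj}|\le s_{1-a,j}E|c_j(Ms_{aj})|.\tag{3}$$

Moreover, with $V=1/(N\epsilon)+\Gamma^2d/(N\epsilon)^2$,

$$\sum_{a,j}s_{aj}E|\hat w_{aj}|\le2+\frac{C\Gamma d}{N\epsilon},\qquad \sum_{a,j}s_{aj}E\hat w_{aj}^2\le CNV,\qquad \sum_{a,j}s_{aj}^2E(\hat w_{aj}-w_{aj})^2\le CV.\tag{4}$$

*Proof.* Fix $a,j$ and drop these indices. Let $K=K_{aj}$ and $K'=K_{1-a,j}$ have means $\lambda$ and $\lambda'$. Then $w=1+\lambda'/\lambda$ and $\lambda'\le\lambda/\epsilon$.

1. *Mean.* Conditional on $J_j$, the Poisson shift identity and $g(0)=1$ give
$$E\frac{1-g(K+1)}{K+1}=\frac{1-Eg(K)}\lambda=\frac{1-e^{-\delta\lambda}c_j(\lambda)}\lambda.$$
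This proves (3).

2. *Uncorrected weight.* Put $\tilde w=1+K'/(K+1)$. We have
$$E(K+1)^{-1}\le1/\lambda,\qquad E(K+1)^{-2}\le\min\{1/\lambda,2/\lambda^2\}.$$
Hence $E\tilde w\le w$ and $E\tilde w^2\le4w^2$.

   Next, $E(\lambda/(K+1)-1)^2\le4/\lambda$. For $\lambda\le1$, the integrand is at most one. For $\lambda>1$, shifting twice bounds the expectation by
$$2E\frac{(\lambda-K-1)^2}{(K+1)(K+2)}\le\frac{2E(\lambda-K+1)^2}{\lambda^2}=\frac{2(\lambda+1)}{\lambda^2}.$$
Independence of $K$ and $K'$ now gives
$$\lambda^2E(\tilde w-w)^2\le2\lambda'+4\lambda'^2/\lambda\le6\lambda'/\epsilon.$$

3. *Correction.* By Lemma 1, $\Delta=\hat w-\tilde w$ satisfies $|\Delta|\le C\Gamma K'e^{-\delta K/2}$. Since $Ee^{-\delta K/2}\le e^{-c\lambda}$ and $EK'^2=\lambda'^2+\lambda'$,
$$\lambda E|\Delta|\le C\Gamma/\epsilon,\qquad(\lambda+\lambda^2)E\Delta^2\le C\Gamma^2/\epsilon^2.$$

4. *Summation.* Substitute $s_{aj}=\lambda/M$ and sum over arms and cells. The relations $M\ge N/4$, $\sum s_{aj}w_{aj}=2$ and $\sum s_{aj}w_{aj}^2\le2/\epsilon$ give (4). ∎

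**Proof of Proposition 1.**

1. By Chebyshev's inequality, the blocks fail to fit with probability at most $C/N$. On that event the loss is at most one. Clipping reduces loss. It therefore suffices to study the unclipped $T$ on the extended pool.

2. Given all records, outcomes and block lengths, $T$ has variance at most $W^2/n$ and mean
$$\bar T=\frac1{2N_c}\sum_{i\le N_c}\hat w_iZ_i.$$
By (2) and (3), $|E\bar T-\tau|\le b(P)$.

3. Condition on the counts. The candidates are independent, and the weights of distinct cells are independent. The law of total variance gives
$$\operatorname{Var}\bar T\le\frac1{4N_c}\sum s_{aj}E\hat w_{aj}^2+\frac12\sum s_{aj}^2E(\hat w_{aj}-w_{aj})^2\le CV.$$
The same bound holds for $\operatorname{Var}W$, because $\big||\hat w|-w\big|\le|\hat w-w|$. Also $EW\le1+C\Gamma d/(N\epsilon)$.

4. Combining these bounds,
$$E(T-\tau)^2\le b(P)^2+\frac{1+\delta}n+\frac C{N\epsilon}+C\Gamma^2\Big(\frac d{N\epsilon}\Big)^2\Big(\frac1n+\frac1d\Big).$$
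Since $e^L\le4(n\wedge d)$, the last term is at most $Cx^2L^2e^{-\delta L}$. ∎

## B Interpolation and lower bounds

Fix $z>0$ and $\delta\in(0,1/4]$. In this appendix, constants depend only on $z$ and $\delta$, and $\sigma$ is a free parameter. Define

$$\psi(\zeta)=\operatorname{sinc}^4(\delta\zeta/4),\qquad a_l=\frac{z\,\psi(l\pi)}{l^2\pi^2+z^2}\quad(l\in\mathbb Z).$$

Then $a_l\ge0$, $a_l=O(|l|^{-6})$ and $\psi(\mathrm iz)\ge1$. The partial-fraction expansion of $\coth$ gives $\sum_la_l\le\coth z$.

**Lemma 3 (Interpolation with remainder).** Let $F$ be even and entire, with $F(\zeta)=O(1+|\zeta|^2)$ on each horizontal strip. For $H\ge\max\{1,2z\}$,

$$\Big|\sum_l(-1)^la_lF(l\pi)-\frac{\psi(\mathrm iz)F(\mathrm iz)}{\sinh z}\Big|\le Ce^{-(1-\delta)H}\int_{\mathbb R}\frac{|F(u+\mathrm iH)|}{(u^2+H^2)^3}\,du.\tag{5}$$

In particular,

$$\sum_l(-1)^la_l=\frac{\psi(\mathrm iz)}{\sinh z},\qquad\sum_l(-1)^la_l(l^2\pi^2+z^2)=0.\tag{6}$$

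*Proof.* Integrate

$$\frac{z\,\psi(\zeta)F(\zeta)}{(\zeta^2+z^2)\sin\zeta}$$

around the rectangle with sides $\operatorname{Im}\zeta=\pm H$ and $\operatorname{Re}\zeta=\pm(k+\frac12)\pi$. The residue at $l\pi$ is $(-1)^la_lF(l\pi)$. Each of the points $\pm\mathrm iz$ has residue $-\psi(\mathrm iz)F(\mathrm iz)/(2\sinh z)$.

On the vertical sides $|\sin\zeta|\ge1$ and the integrand is $O(k^{-4})$, so these sides vanish as $k\to\infty$. On the horizontal sides,

$$|\sin\zeta|\ge\sinh H,\qquad|\psi(\zeta)|\le Ce^{\delta H}|\zeta|^{-4},\qquad|\zeta^2+z^2|\ge\tfrac34|\zeta|^2.$$

Evenness of $F$ makes the two horizontal bounds equal, which proves (5). For (6), take $F=1$ and $F=\zeta^2+z^2$, and let $H\to\infty$. ∎

**Lemma 4 (A cell prior with decoys).** Let $\sigma\ge\sigma_0(z,\delta)$ and $0<\epsilon\le1/4$, and put $\Lambda_0=z^2/(\epsilon\sigma^2)$. There are random intensities $\lambda,\lambda'>0$ and a mark $h\in\{-1,0,1\}$ such that, with $\Lambda=\lambda+\lambda'$:

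- **(Overlap.)** $\epsilon\le\lambda/\Lambda\le1-\epsilon$.
- **(Moments.)** $(1-\epsilon)\Lambda_0\le E\Lambda\le(1+C\epsilon)\Lambda_0$, $\ E\Lambda^2\le C\Lambda_0^2$, and $E\lambda\le C$.
- **(Separation.)** $E[\Lambda h]\ge(1-\delta)(1-2\epsilon)\Lambda_0\operatorname{sech}z$.
- **(Concealment.)** Given $(\lambda,\lambda',h)$, let $K,K'$ be independent Poisson counts with means $\lambda,\lambda'$. For all $k\ge1$ and $k'\ge0$,
$$\big|E[h\mid K=k,K'=k']\big|\le C\exp\{-(1-\delta)^2\sigma^2/8\}.$$

*Proof.*

1. *Construction.* Put $H=(1-\delta)\sigma^2/4$. Choose $\sigma_0\ge1$ so large that $H\ge\max\{1,2z\}$ and $\int(u^2+H^2)^{-3}du\le\delta$. The law of $(\zeta,h)$ has three parts:
   - For each $l\in\mathbb Z$, the point $(l\pi,(-1)^l)$ has mass $(1-\delta)a_l\tanh z$.
   - The decoys $(|u+\mathrm iH|,0)$, $u\in\mathbb R$, carry the measure $(u^2+H^2)^{-3}du$.
   - The remaining mass is placed at $(0,0)$.

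   Define
$$\lambda(\zeta)=\frac{(1-\epsilon)(z^2+\zeta^2)}{\sigma^2},\qquad\lambda'(\zeta)=\frac{(1-\epsilon)^2z^2/\epsilon+\epsilon\zeta^2}{\sigma^2}.$$
Their sum is $\Lambda=(1-\epsilon)\Lambda_0+\zeta^2/\sigma^2$.

2. *Overlap and moments.* The ratio $\lambda/\Lambda$ is a weighted average of $\epsilon$ and $1-\epsilon$. Also $E\zeta^4\le\sum_la_l(l\pi)^4+\pi/H\le C$. Since $\sigma^{-2}=\epsilon\Lambda_0/z^2$, the moment bounds follow.

3. *Separation.* Write $\Lambda=(1-2\epsilon)\Lambda_0+(\zeta^2+z^2)/\sigma^2$. By (6),
$$E[\Lambda h]=(1-\delta)(1-2\epsilon)\Lambda_0\,\psi(\mathrm iz)\operatorname{sech}z.$$

4. *Concealment.* The likelihood
$$F(\zeta)=e^{-\Lambda(\zeta)}\frac{\lambda(\zeta)^k\lambda'(\zeta)^{k'}}{k!\,k'!}$$
is even and entire. It vanishes at $\mathrm iz$ because $k\ge1$. Both intensities are polynomials with nonnegative coefficients, and $|\zeta|^2-\operatorname{Re}\zeta^2=2(\operatorname{Im}\zeta)^2$. Hence
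$$|F(\zeta)|\le e^{2(\operatorname{Im}\zeta)^2/\sigma^2}F(|\zeta|).$$
In particular, $F$ is bounded on horizontal strips. Lemma 3 gives
$$|E[hF(\zeta)]|\le Ce^{2H^2/\sigma^2-(1-\delta)H}\int\frac{F(|u+\mathrm iH|)}{(u^2+H^2)^3}\,du.$$
The exponent equals $-(1-\delta)^2\sigma^2/8$. The integral is the decoy contribution to $EF(\zeta)=\Pr(K=k,K'=k')$, so it is at most that probability. Dividing by the probability proves the claim. ∎

**Proposition 2 (Lower bound for sequential annotation).** Suppose that $n,d,N\epsilon\to\infty$, and consider either of two cases:

- **(All procedures.)** $\mathcal R=R$ and $\ell=L$.
- **(Capped procedures.)** $\mathcal R=R_B$ for fixed $B$, and $\ell=\log(e+nd/(N\epsilon))\to\infty$.

Put $y=d/(N\epsilon\ell)$. Then $\mathcal R\ge c\min\{1,y^2\}-o(1/n)$ for a numerical $c>0$. If also $\epsilon\to0$, then

$$\mathcal R\ge(1-o(1))\big(1/n+\Phi(y)^2\big).$$

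*Proof.*

1. *The prior.* Apply Lemma 4 with $\sigma^2=4\ell/(1-\delta)^3$. Put
$$N'=(1+\delta)N,\qquad D=\min\{d-1,\lfloor N'/E\Lambda\rfloor\},\qquad q=\frac{D\,E\Lambda}{N'},\qquad\beta=\frac{D\,E[\Lambda h]}{2N'}.$$
Then $q\le1$ and $D\to\infty$. Draw the following independently:
   - triples $(\lambda_j,\lambda_j',h_j)$ from Lemma 4, for $j\le D$;
   - a fair sign $\varsigma$;
   - a parameter $\theta$ with density $\alpha^{-1}\cos^2(\pi\theta/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha=\pi/\sqrt{\delta n}$.

   Given these, draw independent signs $\xi_j$ with means $\varsigma h_j$.

   The *sparse* cell $j\le D$ has treated intensity $\lambda_j$, control intensity $\lambda'_j$, and outcome means $\mu_{1j}=(1+\xi_j)/2$ and $\mu_{0j}=1/2$. One *reservoir* cell has intensity $(1-q)N'$, propensity $1/2$, treated mean $(1+\theta)/2$ and control mean $(1-\theta)/2$. Dividing all intensities by their sum $\Lambda_{\rm tot}$ gives a law $P\in\mathcal M_{d,\epsilon}$.

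2. *The target.* We have
$$\tau(P)=\frac{(1-q)N'\theta+\frac12\sum_j\Lambda_j\xi_j}{\Lambda_{\rm tot}}.$$
By Lemma 4, $\Lambda_{\rm tot}/N'$ has mean one and variance $O(1/D)$. Given $\varsigma$, the quantity $\sum_j\Lambda_j\xi_j/(2N')$ has mean $\varsigma\beta$ and variance $O(\beta^2/D)$. Put
$$\tau^\circ=(1-q)\theta+\varsigma\beta,\qquad\rho=\alpha+\beta.$$
Then $|\tau^\circ|\le\rho$, and $(\tau(P)-\tau^\circ)/\rho\to0$ in probability.

3. *Poisson embedding.* Given the latent variables, draw a $\operatorname{Poi}(\Lambda_{\rm tot})$ number of independent records from $P$. The arm–cell counts are conditionally independent Poisson variables with the stated intensities. The event $\mathcal E$ that there are at least $N$ records has probability tending to one.

   Take any procedure in the class, with worst-case risk $\bar R$. On $\mathcal E$, run it on the first $N$ records, which have conditional law $P^{\otimes N}$. Otherwise make no request and output zero. Let $T'$ be the output $T$ clipped to $[-\rho,\rho]$. Then
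$$|T'-\tau^\circ|\le|T-\tau(P)|\mathbf 1_{\mathcal E}+\min\{2\rho,|\tau(P)-\tau^\circ|\}+2\rho\mathbf 1_{\mathcal E^c}.$$
The last two terms are $o(\rho)$ in $L^2$, and the left side is at most $2\rho$. Therefore
$$\bar R\ge E(T'-\tau^\circ)^2-o(\rho^2).\tag{7}$$
All remainder terms in this proof are uniform over procedures in the class.

4. *Information in the requests.* Condition on $\theta$, $\varsigma$, the seed, and the entire list of treatment–covariate pairs. The signs $\xi_j$ remain independent. Their means are $\varsigma r_j$, where $r_j$ is the posterior mean of $h_j$ given the two counts of cell $j$.

   Call a sparse cell *probed* if one of its treated records is requested. Such a cell has a positive treated count, so concealment gives
$$r_j^2\le Ce^{-\ell/(1-\delta)}.$$
At most $n\wedge d$ cells are probed. For a capped procedure, the expected number is also at most $\{Bn/(N\epsilon)\}\,D\,E\lambda$. In both cases the expected number is $O(e^\ell)$.

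   Define a reference law by keeping the distribution of the conditioning variables and replacing the $\xi_j$ with independent fair signs. Given the earlier answers, the first treated request in a sparse cell contributes Kullback–Leibler divergence at most $r_j^2$. Every other request has the same conditional law in the two experiments. By the chain rule, the divergence of the true law from the reference law, for the conditioning variables and answers together, is
$$O\big(e^{\ell-\ell/(1-\delta)}\big)=o(1).$$
By Pinsker's inequality, the expectation in (7) may be taken under the reference law, at a further cost $o(\rho^2)$.

5. *Risk under the reference law.* Here $\varsigma$ is independent of $(T',\theta)$. The requested reservoir records supply at most $n$ independent signs $Z$ with mean $\theta$, and no other observation carries information about $\theta$. Each sign has Fisher information at most $(1-\alpha^2)^{-1}$, and the prior has information $\pi^2/\alpha^2=\delta n$.

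   The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta$ below by the reciprocal of the total information, which is at least $\{n/(1-\alpha^2)+\delta n\}^{-1}$. Consequently,
$$\mathcal R\ge\frac{(1-q)^2}{(1+\delta)n}+\beta^2-o\Big(\frac1n+\beta^2\Big).\tag{8}$$

6. *Calibration.* We have
$$\beta=\frac q2\,\frac{E[\Lambda h]}{E\Lambda},\qquad q\sim\min\Big\{1,\frac{d\,E\Lambda}{N'}\Big\},\qquad\frac{d\Lambda_0}{N'}=\frac{(1-\delta)^3}{1+\delta}\,\frac{yz^2}4.$$
With $z=1$ and $\delta=1/4$, Lemma 4 gives $\beta\ge c\min\{1,y\}$. This proves the first assertion.

   If $\epsilon\to0$, then $E\Lambda\sim\Lambda_0$, and
$$\beta\ge(1-o(1))\,\frac{(1-\delta)^4}{1+\delta}\cdot\tfrac12\min\{1,yz^2/4\}\operatorname{sech}z.$$
It suffices to consider subsequences with $y\to y_\infty\in[0,\infty]$. Take $z=z_*$ if $y_\infty=0$, the maximizer defining $\Phi(y_\infty)$ if $0<y_\infty<\infty$, and a sufficiently small $z$ if $y_\infty=\infty$. Then eventually
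$$\tfrac12\min\{1,yz^2/4\}\operatorname{sech}z\ge(1-\delta)\Phi(y).$$
If $y_\infty=0$, then $q\to0$. Otherwise $1/n=o(\Phi(y)^2)$. In either case, (8) gives
$$\mathcal R\ge(1-O(\delta)-o(1))\big(1/n+\Phi(y)^2\big),$$
where the constant in $O(\delta)$ is numerical. Let $\delta\to0$. ∎

## C Proofs of the main results

**Proof of Theorem 1.**

1. *Upper bound.* Use kernel (U) with $\delta=1/4$. Since $|c_j(\lambda)|\le4/(\sigma^2\lambda)$ and $Ms_{aj}\ge M\epsilon p_j$,
$$b(P)\le\frac{2d}{\sigma^2M\epsilon}\le4x.$$
Proposition 1 bounds the risk by $C(1/n+1/(N\epsilon)+x^2)$. Clipping also bounds it by four.

2. *Two floors.* Every procedure is a randomized function of the fully labeled pool. Thus (1), with all $N$ records labeled, gives $R\ge c\min\{1,1/(N\epsilon)\}$.

   Next take one occupied cell with propensity $1/2$ and outcome means $(1\pm\theta)/2$. The target is $\theta$, and the requests reveal at most $n$ independent signs with mean $\theta$. The minimax risk for this mean is $(1+\sqrt n)^{-2}$ (Hodges and Lehmann, 1950). Hence $R\ge1/(4n)$.

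3. *The many-cell term.* Suppose that the ratio of $R$ to the claimed rate tends to zero along some sequence. The two floors force
$$\frac1n+\frac1{N\epsilon}=o(\min\{1,x^2\}).$$
Thus $n\to\infty$, $N\epsilon\to\infty$, and $d\ge xN\epsilon\to\infty$. The first assertion of Proposition 2 then bounds the ratio away from zero, a contradiction. ∎

**Proof of Theorem 2.** The assumptions imply $N\epsilon\to\infty$ and $\epsilon\to0$, so Proposition 2 gives the lower bound. For the upper bound, pass to a subsequence on which $x$ is bounded or tends to infinity.

1. *The case $x\to\infty$.* Request the first $n$ outcomes and return half the average of their signs $Z_i$. The bias has absolute value $|\frac12\sum s_{1-a,j}\nu_{aj}|\le\frac12$, and the variance is at most $1/(4n)$. Since $\Phi(x)\to1/2$, this suffices.

2. *Pilot accuracy for bounded $x$.* Use kernel (E) with a fixed $\delta$. It satisfies $|c_j|\le1$ on $[0,\infty)$, and $|c_j|\le\operatorname{sech}(\sigma\hat\lambda_j^{1/2})$ on $[\hat\lambda_j,\infty)$. By Chebyshev's inequality,
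$$(1-\delta)^2M\epsilon p_j\le\hat\lambda_j\le M\epsilon p_j$$
except with probability at most $1/(\delta^3Np_j)$. Put $x'=x/\{(1-\delta)^4(1-3\delta)\}$. Then
$$b(P)\le\frac12\sum_jp_j\operatorname{sech}\sqrt{4dp_j/x'}+\frac d{2\delta^3N}.$$
The last term is $o(x)$, because $d/N=x\epsilon L$.

3. *Maximizing over the cell masses.* Let $\varphi(v)=v\operatorname{sech}\sqrt v$. At $v=z^2$,
$$\varphi'(v)=\big(1-\tfrac12z\tanh z\big)\operatorname{sech}z.$$
Both factors are nonnegative and decreasing for $z\le z_*$, and the derivative is negative afterwards. Hence $\bar\varphi(v)=\varphi(\min\{v,z_*^2\})$ is a concave majorant of $\varphi$. Jensen's inequality over all $d$ cells gives
$$\frac12\sum_jp_j\operatorname{sech}\sqrt{4dp_j/x'}=\frac{x'}{8d}\sum_j\varphi\Big(\frac{4dp_j}{x'}\Big)\le\frac{x'}8\,\bar\varphi\Big(\frac4{x'}\Big)=\Phi(x')\le\frac{x'}x\,\Phi(x).$$

4. *Conclusion.* For bounded $x$ we have $\Phi(x)\asymp x$. Also $L^2e^{-\delta L}\to0$. Proposition 1 therefore bounds the risk by $(1+O(\delta)+o(1))(1/n+\Phi(x)^2)$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎

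**Proof of Theorem 3.** Here $L\sim\log n$, $1/n=o(x^2)$, and $N\epsilon=d/(xL)\ge n^{1+\gamma-o(1)}$. Theorem 2 gives $R\sim c_*^2x^2$.

Moreover, $nd/(N\epsilon)=nxL=n^{1-\gamma+o(1)}$. In the capped case of Proposition 2, therefore, $\ell\sim(1-\gamma)\log n$ and $y\sim x/(1-\gamma)\to0$. That proposition gives $R_B\ge(1-o(1))c_*^2x^2/(1-\gamma)^2$. ∎

**Proof of Corollary 1.** Put $s=\min\{n,N\epsilon\}$. Then $n'\epsilon\asymp s$ and $1/n+1/(N\epsilon)\asymp1/s$. By (1) and Theorem 1, it remains to show that replacing $L$ with $\log(e+s)$ preserves the order of the rate. If $s\le1$, both rates equal one. For $s>1$ there are three cases.

- If $d\le\sqrt s$, then $d/(N\epsilon)\le s^{-1/2}$, and both rates have order $1/s$.
- If $\sqrt s<n\wedge d\le s^2$, the two logarithms are comparable.
- If $n\wedge d>s^2$, then $s=N\epsilon<\sqrt d$. Both many-cell terms are at least $d/\log^2(e+d)$, so both rates have order one. ∎

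**Proof of Corollary 2.** Fix $t>0$ and take $n=\lceil e^{t\kappa}\rceil$. Eventually $n\le d\le N$. Also

$$L\sim t\kappa,\qquad x\to1/t,\qquad\epsilon L\sim td/N\to0,\qquad N\epsilon=d/\kappa\to\infty.$$

Theorem 2 gives $R\to\Phi(1/t)^2$. The risk is nonincreasing in $n$, and $\Phi$ is an increasing bijection from $(0,\infty)$ onto $(0,1/2)$. Hence $(\log n_*)/\kappa\to1/\Phi^{-1}(r)$, which is the stated limit. ∎

## References

[S] The source paper: manuscript on minimax precision with complete and auxiliary records under a public overlap floor. Its auxiliary sample size is $m=N-n$.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

CausalSmith (2026). Working paper CSWP-2026-022, Theorem 4, as cited in [S].

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hansen, M. H., and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Annals of Mathematical Statistics* 14.

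Hodges, J. L., and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* 21.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association* 33.

Nwankwo, E., Goldkind, L., and Zhou, A. (2025). Batch-adaptive causal annotations. arXiv manuscript.

Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

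Tan, J., and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zrnic, T., and Candès, E. J. (2024). Active statistical inference. *International Conference on Machine Learning*.
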